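# Extreme Eigenvector Overlaps of Random Covariance Matrices and their Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attal and Allez computed the mean squared overlaps, of order $1/N$, between the bulk singular vectors of a Gaussian matrix and those of one macroscopic submatrix. We study how far this can be made uniform over a deterministic family of $e^L$ such submatrices. For any initial matrix $A$ of bounded norm, the overlaps of a bulk singular vector vanish uniformly if and only if $L=o(N)$. Every exponentially large family contains, for each pair of indices, a submatrix whose left and right overlaps are both of order one. When $A=0$ and $\log N\ll L\ll N$, the pairs of left and right bulk overlaps, rescaled by $\sqrt{N/2L}$, lie asymptotically in an explicit ellipse. They fill it if the submatrices are macroscopically distant and omit a common fraction of the rows and columns. Still for $A=0$, the right overlap profile averaged over $r$ nearby bulk singular vectors converges for all submatrices at once if and only if $r\to\infty$.

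## 1 Introduction

Let $A$ be a deterministic $M\times N$ matrix with $M\ge N$ and bounded operator norm, let $Z$ have independent $\mathcal N(0,1/N)$ entries, and set
$$X:=A+Z .$$
This is the model of Attal and Allez [1] at time $t=1$, to which any $t>0$ reduces by scaling. A *window* is a product $F=S\times T$ of a set of rows and a set of columns, and $X_F$ is the corresponding submatrix. Unless stated otherwise, $|S|=m$ and $|T|=n$ with $m\ge n$. We work in the macroscopic regime
$$N/M\to q\in(0,1],\qquad n/N\to\alpha\in(0,1),\qquad m/M\to\beta\in(0,1),$$
with the following notation:

- $(\sigma_j,u_j,v_j)$, $j\le N$, are the singular triples of $X$ in decreasing order, and $\lambda_j=\sigma_j^2$.
- $(\sqrt{\mu_i^F},\tilde u_i^F,\tilde v_i^F)$, $i\le n$, are those of $X_F$. The vectors are extended by zero outside the window.
- $z_{ij}^F:=(\langle\tilde u_i^F,u_j\rangle,\langle\tilde v_i^F,v_j\rangle)\in\mathbb R^2$. The squares of its coordinates are $U_{ij}^F$ and $V_{ij}^F$, and their product is $W_{ij}^F$.

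For one window, [1] derives the bulk limits $\bar U,\bar V,\bar W$ of $N\,\mathbb E U^F_{ij}$, $N\,\mathbb E V^F_{ij}$ and $N\,\mathbb E W^F_{ij}$. The window is arbitrary, but it is fixed before the noise is drawn. We ask what remains true when it is picked afterwards from a deterministic family $\mathcal F$, and we write $L:=\log|\mathcal F|$. This happens when a Principal Component Analysis is repeated on many selections of samples and features, and the best agreement with the full analysis is reported.

Earlier work on overlaps treats a fixed pair of matrices. This includes correlated matrices [3], macroscopic minors [1, 2], the decorrelation of edge eigenvectors of Wigner minors [4], and minors of bounded codimension [5]. Extremes over many submatrices have been studied for the largest and smallest eigenvalues or singular values [6, 7, 8]. We are not aware of earlier results on extreme bulk overlaps. The resolvents of [1] cannot detect them, since a single overlap contributes only $O(1/N)$ to these functions.

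Our approach is to reveal one large window that contains many members of $\mathcal F$. Their singular vectors are then frozen, while $(u_j,v_j)$ is still random. Several ingredients are borrowed. The covering argument follows the no-gaps delocalisation method of Rudelson and Vershynin [9], and we combine it with a small ball inequality of Latała and Oleszkiewicz [10]. Unshared rows are used in [8] to separate normal vectors of two submatrices, much as in our Lemma 2. Planting a singular triple is a Kac-Rice computation as in [11], and the transfer of rare events from a planted model is familiar from [12]. Gaussian integration by parts for resolvents is classical [13].

Section 2 describes the singular vectors of $X$ conditionally on a submatrix, with the calculations deferred to the appendices. Section 3 contains the three theorems. If $L\ge\kappa N$ for some $\kappa>0$, then with probability tending to one,
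$$\min_{i\le n,\ j\le N}\ \max_{F\in\mathcal F}\ \min\big(U^F_{ij},V^F_{ij}\big)\ \ge\ c>0 ,$$
whereas the overlaps of a bulk singular vector vanish uniformly if $L=o(N)$ (Theorem 1). For $A=0$, bulk indices and $\log N\ll L\ll N$, we obtain in probability
$$\frac NL\max_{\mathcal F}V_{ij}^F\to2\bar V,\qquad \frac NL\max_{\mathcal F}U_{ij}^F\to2\bar U,$$
$$\frac NL\max_{\mathcal F}W_{ij}^F\to\bar W+\sqrt{\bar U\bar V},\qquad \frac NL\min_{\mathcal F}W_{ij}^F\to\bar W-\sqrt{\bar U\bar V},$$
provided the windows are macroscopically distant and omit a common fraction of the rows and columns. No family of the same size goes beyond these values (Theorem 2). Theorem 3 identifies, for $A=0$, how much averaging restores the formula for $\bar V$ on all windows at once.

## 2 Singular Vectors Given a Submatrix

Throughout, $N$ is large. Constants $c,C>0$ may change from line to line. They depend on the limiting ratios, the bound on $\|A\|$ and the parameters declared fixed, but not on the windows or the indices. An event is *exponentially likely* if its probability is at least $1-e^{-cN}$. We fix $C_0$ such that $\|X\|\le C_0$ is exponentially likely. The common sign of $(u_j,v_j)$ is chosen by a fair coin, and that of $(\tilde u_i^F,\tilde v_i^F)$ as a function of $X_F$. Two windows are *$\delta$-distant* if $|S'\setminus S|\ge\delta N$ or $|T'\setminus T|\ge\delta N$.

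We freely use Gaussian concentration and isoperimetry, Sudakov's minoration and the Sudakov-Fernique inequality [14].

For a window $F_0=S_0\times T_0$ of any size, we write
$$Y:=X_{F_0},\qquad d:=|S_0|+|T_0|,\qquad \zeta_j:=(u_j|_{S_0},v_j|_{T_0})\in\mathbb R^d .$$
The first three lemmas hold for general $A$ and are proved in Appendices A and B. The proofs only require both dimensions to be proportional to $N$. They therefore also apply to the submatrices $X_F$, and with rows and columns exchanged.

**Lemma 1.** *Fix $\delta>0$. There is $C$ such that the following holds for all $\varepsilon\in(0,1)$.*

*(a) For any set $I$ of at least $\delta N$ rows,*
$$\mathbb P\big(\|X\|\le C_0,\ \exists j:\ |u_j|_I|\le\varepsilon\big)\le C^N\varepsilon^{\delta N-3}.$$
*Hence, for some $c_0>0$, the following event $\mathcal G$ is exponentially likely: $\|X\|\le C_0$, and every restriction of any $u_j$ or $v_j$ to at least $\delta N$ coordinates has norm at least $c_0$.*

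*(b) Let $F_0$ omit at least $\delta N$ rows and $\delta N$ columns. If $B\subset\mathbb R^d$ is determined by $Y$ and is covered by $n_\varepsilon$ balls of radius $2\varepsilon$, then*
$$\mathbb P\big(\mathcal G,\ \exists j:\ \zeta_j\in B\ \big|\ Y\big)\le C^N\varepsilon^{d-3}\,n_\varepsilon .$$

**Lemma 2.** *Fix $\delta>0$. For $\delta$-distant windows $F,F'$ and all $\varepsilon\in(0,1/2)$,*
$$\mathbb P\Big(\|X\|\le C_0,\ \exists i:\ \min\big(|\tilde u_i^F-\tilde u_i^{F'}|,\,|\tilde v_i^F-\tilde v_i^{F'}|\big)\le\varepsilon\Big)\le C^N\varepsilon^{cN}.$$

Call an index $j$ *$(\rho_0,\eta)$-regular* if at least $\rho_0\eta N$ singular values lie within $\eta$ of $\sigma_j$.

**Lemma 3.** *Fix $\delta,\rho_0>0$. There is $C$ such that the following holds for each fixed $\eta\in(0,1)$. Let $I$ be a set of at least $\delta N$ rows. Let $y$ be a unit vector determined by the other rows and by randomness independent of $X$. Then it is exponentially likely that $\langle y,v_j\rangle^2\le C\eta$ for all $(\rho_0,\eta)$-regular $j$.*

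For the rest of this section $A=0$. Inside formulas, $q,\alpha,\beta$ stand for the ratios at finite $N$. We fix a compact interval $J$ in the interior of the limiting singular value spectrum of $X$. For $\sigma\in J$, $\lambda=\sigma^2$ and an $m\times n$ matrix $Y$, define
$$K(Y,\sigma):=\begin{pmatrix}\dfrac{YY^T}{1-\beta}+\dfrac{\alpha\lambda}{1-\alpha}+\dfrac1q-\alpha&-\dfrac{(1-\alpha\beta)\,\sigma\,Y}{(1-\alpha)(1-\beta)}\\[3mm]-\dfrac{(1-\alpha\beta)\,\sigma\,Y^T}{(1-\alpha)(1-\beta)}&\dfrac{Y^TY}{1-\alpha}+\dfrac{\beta\lambda}{1-\beta}+1-\dfrac\beta q\end{pmatrix}.\tag{2.1}$$
For a window of another size, we use its own ratios in place of $\alpha,\beta$.

In the singular bases of $Y$, the matrix $K$ is block diagonal. The $2\times2$ block of a singular value $\sqrt\mu$ is obtained by replacing $Y$ with $\sqrt\mu$ in (2.1). Appendix C shows that $K\ge c$, and that the inverse of this block consists of the three functions of [1]:
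$$\Sigma(\mu,\lambda):=\begin{pmatrix}\bar U&\bar W\\ \bar W&\bar V\end{pmatrix}.\tag{2.2}$$
Let $\mathbb G_{Y,\sigma}$ be the Gaussian law $\mathcal N(0,K^{-1}/N)$ on $\mathbb R^d$.

To compare $\zeta_j$ with this law, we use the *planted model* $\mathbb Q_\sigma$. In it, $u$ and $v$ are uniform unit vectors, independent of each other and of $Z$, and
$$X=\sigma uv^T+(1-uu^T)Z(1-vv^T).$$
We write $\zeta$ and $z_i^F$ for the analogues of $\zeta_j$ and $z_{ij}^F$ built from $(u,v)$. The next two lemmas are proved in Appendices D and E.

**Lemma 4.** *For every measurable set $\mathcal A$,*
$$\mathbb P\big(\exists j:\ \sigma_j\in J,\ (X,\sigma_j,u_j,v_j)\in\mathcal A\big)\le CN^3\sup_{\sigma\in J}\mathbb Q_\sigma\big((X,\sigma,u,v)\in\mathcal A\big)^{1/2}.$$

**Lemma 5.** *The following bounds hold uniformly in $\sigma\in J$.*

*(a) Let the ratios of $F_0$ lie in a fixed compact subset of $(0,1)$, and let $0\le\ell\le N$. If measurable sets $B(Y,\sigma)$ satisfy $\mathbb G_{Y,\sigma}(B(Y,\sigma))\le e^{-\ell}$, then $\mathbb Q_\sigma(\zeta\in B(Y,\sigma))\le Ce^{-c\ell}$.*

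*(b) Fix $\varepsilon>0$. For all $F$, $i$ and $x\ge0$,*
$$\mathbb Q_\sigma\big(N\,(z_i^F)^T\,\Sigma(\mu_i^F,\sigma^2)^{-1}z_i^F\ge x\big)\le Ce^{-(1-\varepsilon)x/2}+Ce^{-cN}.$$

Under the assumptions of Lemma 5(a), the two lemmas give
$$\mathbb P\big(\exists j:\ \sigma_j\in J,\ \zeta_j\in B(Y,\sigma_j)\big)\le CN^3e^{-c\ell}.\tag{2.3}$$
The Gaussian laws of nested windows are consistent, in the following sense (see Appendix C).

**Lemma 6.** *Fix $\delta,\varepsilon>0$. Let $F_0$ omit exactly $\lceil\delta N\rceil$ rows and as many columns, and let $F\subset F_0$. Let $O_i^F$ be the $d\times2$ matrix with columns $(\tilde u_i^F,0)$ and $(0,\tilde v_i^F)$. It is exponentially likely that, for all $i\le n$ and $\sigma\in J$,*
$$\big\|(O_i^F)^TK(Y,\sigma)^{-1}O_i^F-\Sigma(\mu_i^F,\sigma^2)\big\|\le\varepsilon .$$

## 3 Extremal Behaviour of the Overlaps

### 3.1 The General Case

A sequence $j=j_N$ is *in the bulk* if there is $\rho_0>0$ such that, for every small fixed $\eta>0$, it is $(\rho_0,\eta)$-regular with probability tending to one. This holds in the setting of [1], when $\lambda_j$ converges to a point $\lambda>0$ at which the limiting density is continuous and positive.

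**Theorem 1.** *Let $\mathcal F$ be any deterministic family of $e^L$ windows.*

*(a) For each $\kappa>0$ there is $c>0$ such that, if $L\ge\kappa N$, the following is exponentially likely. For every $i\le n$ and $j\le N$, some $F\in\mathcal F$ satisfies $U_{ij}^F\ge c$ and $V_{ij}^F\ge c$.*

*(b) If $L=o(N)$ and $j$ is in the bulk, then $\max_{F\in\mathcal F}\max_{i\le n}(U_{ij}^F+V_{ij}^F)\to0$ in probability.*

*In particular, for $j$ in the bulk and any sequence $i$, each of $U_{ij}^F$, $V_{ij}^F$ and $W_{ij}^F$ tends to zero uniformly over $\mathcal F$, in probability, if and only if $L=o(N)$.*

The constant in (a) cannot approach $1$. Indeed, by Lemma 1(a), it is exponentially likely that all squared overlaps of all windows are at most $1-c_0^2$.

*Proof of (b).* The vector $\tilde v_i^F$ does not depend on the rows outside $S$, and $\tilde u_i^F$ does not depend on the columns outside $T$. Apply Lemma 3 to these $2ne^L=e^{o(N)}$ vectors, take a union bound, and then let $\eta\to0$. $\square$

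*Proof of (a).*

**A subfamily inside one window.** For $\delta_1$ small, at most $e^{\kappa N/4}$ windows fail to be $\delta_1$-distant from a given one. A greedy selection thus gives at least $e^{3\kappa N/4}$ pairwise $\delta_1$-distant members of $\mathcal F$.

Draw $k=\lceil\delta N\rceil$ rows and $k$ columns at random. A given window avoids all of them with probability at least
$$\Big(\frac{M-m-k}{M}\Big)^k\Big(\frac{N-n-k}{N}\Big)^k\ge e^{-\kappa N/4}$$
if $\delta$ is small. So some deterministic window $F_0$ omitting $k$ rows and $k$ columns contains $R^2$ of the selected members, where $R=\lfloor e^{\kappa N/4}\rfloor$. We keep only these, and split them into $R$ groups of size $R$.

There are at most $4^{M+N}$ pairs of windows. By Lemma 2, for a small constant $\varepsilon_0$, it is exponentially likely that for every $i$ the vectors $\tilde u_i^F$ are pairwise $\varepsilon_0$-separated, and so are the $\tilde v_i^F$. This event is determined by $Y=X_{F_0}$. We condition on such a $Y$ and fix $i$.

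**Volume of an intersection of slabs.** Let $y_1,\dots,y_R$ be $\varepsilon_0$-separated unit vectors in $\mathbb R^p$, with $p=|S_0|$ or $p=|T_0|$. Let $\mathsf g$ be a standard Gaussian vector and $\mathsf m$ the median of $\max_l|\langle \mathsf g,y_l\rangle|$. Sudakov's minoration and concentration give $\mathsf m\ge c\sqrt N$. Since the $y_l$ are unit vectors, Theorem 4 of [10] reads
$$\mathbb P\big(\max_l|\langle \mathsf g,y_l\rangle|\le s\,\mathsf m\big)\le\tfrac12(2s)^{\mathsf m^2/4},\qquad 0\le s\le1 .$$
On the ball of radius $2$, the density of $\mathsf g/\sqrt N$ is at least $(N/2\pi)^{p/2}e^{-2N}$. Therefore, with $c_1$ and $C$ independent of the small parameter $\varepsilon$,
$$\operatorname{vol}\big\{x\in\mathbb R^p:\ |x|\le2,\ \max_l|\langle x,y_l\rangle|\le2\varepsilon\big\}\le C^N\varepsilon^{c_1N}N^{-p/2}.\tag{3.1}$$

**The bad set.** Let $B(\varepsilon,s)$ be the set of $(a,b)\in\mathbb R^d$ with $|a|,|b|\le s$ for which no kept window has both $|\langle a,\tilde u_i^F\rangle|>\varepsilon$ and $|\langle b,\tilde v_i^F\rangle|>\varepsilon$. For $(a,b)\in B(2\varepsilon,2)$ there are two possibilities:

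- The vector $b$ lies in the set (3.1) built from the right singular vectors of one of the groups.
- Each group has a first member with $|\langle b,\tilde v_i^F\rangle|>2\varepsilon$. Then $a$ lies in the set (3.1) built from the left singular vectors of these $R$ members, which depend only on $b$.

Since $R\le2^{M+N}$, Fubini's theorem gives $\operatorname{vol}B(2\varepsilon,2)\le C^N\varepsilon^{c_1N}N^{-d/2}$. This set contains the $\varepsilon$-neighbourhood of $B(\varepsilon,1)$. Comparing volumes, a maximal $2\varepsilon$-separated subset of $B(\varepsilon,1)$ has at most $C^N\varepsilon^{c_1N-d}$ points. Lemma 1(b) now yields
$$\mathbb P\big(\mathcal G,\ \exists j:\ \zeta_j\in B(\varepsilon,1)\ \big|\ Y\big)\le C^N\varepsilon^{c_1N-3}.$$
For a small constant $\varepsilon$ this is at most $e^{-N}$. A union bound over $i$ proves (a) with $c=\varepsilon^2$. $\square$

### 3.2 The Marchenko-Pastur Case

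We now take $A=0$ and find the exact growth of the overlaps below the exponential threshold. Let $\rho$ and $\tilde\rho$ be the Marchenko-Pastur densities of $X^TX$ and $X_F^TX_F$. Define the quantiles by $\int_{\lambda_j^\circ}^\infty\rho=j/N$ and $\int_{\mu_i^\circ}^\infty\tilde\rho=i/n$. Call $(i,j)$ a *$\delta$-bulk pair* if $i/n$ and $j/N$ lie in $[\delta,1-\delta]$.

Singular values are $1$-Lipschitz functions of the matrix. By the Marchenko-Pastur theorem and concentration, for fixed $\delta,\varepsilon>0$ and any $F$, it is exponentially likely that
$$|\lambda_j-\lambda_j^\circ|\le\varepsilon\quad\text{and}\quad|\mu_i^F-\mu_i^\circ|\le\varepsilon\quad\text{for all $\delta$-bulk pairs.}\tag{3.2}$$
With $\Sigma_{ij}:=\Sigma(\mu_i^\circ,\lambda_j^\circ)$, we introduce the ellipse and the cloud of rescaled overlaps,
$$\mathcal E_{ij}:=\{p\in\mathbb R^2:\ p^T\Sigma_{ij}^{-1}p\le1\},\qquad\mathcal C_{ij}:=\Big\{\pm\sqrt{\tfrac N{2L}}\;z_{ij}^F:\ F\in\mathcal F\Big\}.$$

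**Theorem 2.** *Let $A=0$ and fix $\delta,\varepsilon>0$. There is $C$ such that, for every deterministic family with $C\log N\le L\le N/C$, the following holds with probability at least $1-e^{-L/C}$, for all $\delta$-bulk pairs simultaneously.*

*(a) $\mathcal C_{ij}\subset(1+\varepsilon)\,\mathcal E_{ij}$.*

*(b) Suppose also that the windows are pairwise $\delta$-distant and omit a common set of at least $\delta N$ rows and $\delta N$ columns. Then every point of $\mathcal E_{ij}$ is within $\varepsilon$ of $\mathcal C_{ij}$.*

For small $\delta$, a greedy selection produces families as in (b) of every size in this range, so (a) cannot be improved. On $\mathcal E_{ij}$, the maxima of $p_1^2$ and $p_2^2$ are $\bar U$ and $\bar V$, and the extremes of $p_1p_2$ are $(\bar W\pm\sqrt{\bar U\bar V})/2$. This gives the limits announced in the introduction. The smallest cross overlap is negative, although $\bar W>0$.

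*Proof of (a).* Choose $J$ to contain a fixed neighbourhood of all the $\sqrt{\lambda_j^\circ}$ concerned. Consider the event that, for some $F\in\mathcal F$ and some $i$,
$$N(z_i^F)^T\Sigma(\mu_i^F,\sigma^2)^{-1}z_i^F\ge2(1+\varepsilon)L .$$
By Lemma 5(b), its $\mathbb Q_\sigma$-probability is at most $CN(e^{-\varepsilon L/2}+e^{L-cN})$. Lemma 4 transfers this bound to $\mathbb P$, and the powers of $N$ are absorbed because $L\ge C\log N$. Finally, (3.2) and a union bound over $\mathcal F$ allow us to replace $\Sigma(\mu_i^F,\lambda_j)$ with $\Sigma_{ij}$. $\square$

*Proof of (b).* Let $F_0$ contain all the windows and omit exactly $\lceil\delta N\rceil$ rows and as many columns. We use small constants $\varepsilon_1$ and $\varepsilon_2$, chosen in this order and before the constant of the theorem.

**The frozen vectors are almost orthogonal.** Take $F\ne F'$ in $\mathcal F$, with $|S'\setminus S|\ge\delta N$ say; the case of columns is symmetric. The quantile function is Lipschitz and positive in the bulk. By (3.2) with $\delta/2$, there is thus $\rho_0$ such that, for each fixed $\eta$, it is exponentially likely that $i$ is $(\rho_0,\eta)$-regular for $X_{F'}$ and that $\mu_i^{F'}\ge c$.

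Neither $\tilde v_i^F|_{T'}$ nor $X_{F'}^T\tilde u_i^F$ depends on the rows in $S'\setminus S$, and
$$\sqrt{\mu_i^{F'}}\,\langle\tilde u_i^F,\tilde u_i^{F'}\rangle=\langle X_{F'}^T\tilde u_i^F,\tilde v_i^{F'}\rangle .$$
Lemma 3, applied to $X_{F'}$ and to these two directions, makes it exponentially likely that
$$|\langle\tilde u_i^F,\tilde u_i^{F'}\rangle|+|\langle\tilde v_i^F,\tilde v_i^{F'}\rangle|\le\varepsilon_2.\tag{3.3}$$
Call $Y$ *good* if, for all members of $\mathcal F$ and all $i\in[\delta n,(1-\delta)n]$, it satisfies (3.3), the bound $|\mu_i^F-\mu_i^\circ|\le\varepsilon_1$, and the conclusion of Lemma 6 with error $\varepsilon_1$. This fails with probability at most $Ne^{2L-cN}$.

**A Gaussian maximum.** Fix a $\delta$-bulk pair, a number $s\in(0,1]$ and $\xi\in\mathbb R^2$ with $\xi^T\Sigma_{ij}\xi=1$. Let $\mathcal F_s$ be a deterministic subfamily of size $\lceil e^{sL}\rceil$. Take a good $Y$ and $\sigma\in J$ with $|\sigma^2-\lambda_j^\circ|\le\varepsilon_1$. Put $y_F=O_i^F\xi$ and $x_F=\sqrt N\langle y_F,\zeta\rangle$. Under $\mathbb G_{Y,\sigma}$, the $x_F$ are centred Gaussian variables with covariances $\langle K^{-1}y_F,y_{F'}\rangle$ and variances $1+O(\varepsilon_1)$.

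Suppose that $x_F$ has covariance larger than $\varepsilon_1$ in absolute value with $k$ other variables. Summing with suitable signs and using (3.3),
$$k\varepsilon_1\le|K^{-1}y_F|\,\Big|\sum\pm y_{F'}\Big|\le C\sqrt{k+k^2\varepsilon_2}.$$
With $\varepsilon_2=\varepsilon_1^2/(2C^2)$, this forces $k\le2C^2/\varepsilon_1^2$. A greedy selection therefore keeps a fixed proportion of $\mathcal F_s$ in which all covariances between distinct variables are at most $\varepsilon_1$.

The Sudakov-Fernique comparison with independent variables gives $\mathbb E\max_{\mathcal F_s}x_F\ge(1-C\varepsilon_1)\sqrt{2sL}$. By concentration, the set
$$B(Y,\sigma):=\big\{\zeta:\ \max_{\mathcal F_s}x_F\le(1-2C\varepsilon_1)\sqrt{2sL}\big\}$$
has $\mathbb G_{Y,\sigma}$-measure at most $e^{-c\varepsilon_1^2sL}$. For all other $(Y,\sigma)$ we let $B(Y,\sigma)$ be empty.

**Back to the singular vectors.** By (2.3) and (3.2), outside an event of probability $e^{-cL}$, some $F\in\mathcal F_s$ gives a point $p=\sqrt{N/2L}\,z_{ij}^F$ with $\langle\xi,p\rangle\ge(1-C\varepsilon_1)\sqrt s$. Part (a), applied to $\mathcal F_s$, gives $p^T\Sigma_{ij}^{-1}p\le s+C\varepsilon_1$. Hence $p_0:=\sqrt s\,\Sigma_{ij}\xi$ satisfies
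$$(p-p_0)^T\Sigma_{ij}^{-1}(p-p_0)=p^T\Sigma_{ij}^{-1}p-2\sqrt s\,\langle\xi,p\rangle+s\le C\varepsilon_1 .$$
Every non-zero point of $\mathcal E_{ij}$ is of the form $p_0$. We conclude with a union bound over the pairs $(i,j)$ and over a grid of values $(s,\xi)$ whose mesh does not depend on $N$. $\square$

Finally, we consider all windows at once. Let $I_N$ be a deterministic set of $r=r_N$ indices whose quantiles $\lambda_j^\circ$ converge uniformly to a point $\lambda$ in the interior of the support of $\rho$. The averaged overlap profile and its prediction by [1] are
$$\nu^F:=\frac1r\sum_{j\in I_N}\sum_{i=1}^nV_{ij}^F\,\delta_{\mu_i^F},\qquad\nu(d\mu):=\alpha\,\bar V(\mu,\lambda)\,\tilde\rho(\mu)\,d\mu .$$

**Theorem 3.** *Let $A=0$. The maximum over all $m\times n$ windows of the bounded Lipschitz distance between $\nu^F$ and $\nu$ tends to zero in probability if and only if $r\to\infty$.*

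*Proof.* Suppose $r$ is bounded along a subsequence. Theorem 1(a) provides a window for which $\nu^F$ has an atom of mass at least $c/r$. As $\nu$ has no atom, the distance stays bounded below.

Suppose now that $r\to\infty$. The measures have mass at most one and live on $[0,C_0^2]$ when $\|X\|\le C_0$. By compactness, it suffices to treat one bounded Lipschitz function $f$.

Consider a single window $F$, with $Y=X_F$ and $\zeta=(a,b)$. Under $\mathbb G_{Y,\sigma}$, the quadratic form $b^Tf(Y^TY)b$ has mean $N^{-1}\sum_if(\mu_i^F)\bar V(\mu_i^F,\sigma^2)$. By Bernstein's inequality, any fixed deviation has probability at most $e^{-cN}$. Thus (2.3), (3.2) and the Marchenko-Pastur theorem give $\int f\,d\nu^F\to\int f\,d\nu$ in probability.

Next, write $X=\mathbf U\Lambda\mathbf V^T$ with Haar orthogonal factors, all three matrices being independent. Condition on $\Lambda$, with $\|\Lambda\|\le C_0$, and on the two determinants. Denoting coordinate projections by $\Pi$,
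$$\int f\,d\nu^F=\frac1r\operatorname{Tr}\big[\Pi_{I_N}\mathbf V^T\Pi_T\,f(X_F^TX_F)\,\Pi_T\mathbf V\big].$$
The function $f$ is Lipschitz on symmetric matrices for the Frobenius norm, and $\Pi_{I_N}$ has Frobenius norm $\sqrt r$. So this expression is $C/\sqrt r$-Lipschitz in $(\mathbf U,\mathbf V)$.

On a coset of $SO(M)\times SO(N)$, a $1$-Lipschitz function deviates from its mean by $x$ with probability at most $2e^{-cNx^2}$ [15, Chapter 5]. A deviation of size $\varepsilon$ therefore has probability at most $2e^{-c\varepsilon^2rN}$, which beats the number of windows as $r\to\infty$. The conditional mean does not depend on $F$, by invariance under signed permutations of determinant one. All windows thus share the limit found for a single one. $\square$

These results do not identify the limit of the largest overlap over all windows, and they give no efficient way to find a window with a large overlap.

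## Appendices

### A Covering Estimates

#### A.1 Proof of Lemma 1

Condition on $Y=X_{F_0}$, where $F_0$ may be empty. Fix $\sigma$ and unit vectors $u,v$ whose restrictions $u',v'$ to $S_0^c,T_0^c$ have norm at least $c_0$. Consider the Gaussian vector $(Xv-\sigma u,\,X^Tu-\sigma v)$. Its variance in a direction $(x,y)$ is $1/N$ times the sum of the squared entries of $xv^T+uy^T$ outside $F_0$.

Suppose that $x|_{S_0^c}\perp u'$ and $y|_{T_0^c}\perp v'$. The columns in $T_0^c$ then contribute at least $c_0^2|x|^2$, and the rows in $S_0^c$ at least $c_0^2|y|^2$. So the covariance is at least $c_0^2/(2N)$ on a subspace of dimension $M+N-2$. Bounding the density of the projection on that subspace,
$$\mathbb P\big(|Xv-\sigma u|+|X^Tu-\sigma v|\le C\varepsilon\ \big|\ Y\big)\le C^N\varepsilon^{M+N-2}.\tag{A.1}$$

Let $\mathcal B$ be a set of such pairs $(u,v)$, covered by $n'$ balls of radius $3\varepsilon$. Doubling the radius, we may take the centres in $\mathcal B$. Cover $[0,C_0]$ by a grid of mesh $\varepsilon$. If $\|X\|\le C_0$ and $(u_j,v_j)\in\mathcal B$, then the event in (A.1) occurs for some centre and some grid point. Hence
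$$\mathbb P\big(\|X\|\le C_0,\ \exists j:(u_j,v_j)\in\mathcal B\ \big|\ Y\big)\le C^N\varepsilon^{M+N-3}n'.$$

For (a), take $S_0$ and $T_0$ empty, so that the restrictions have norm one, and $\mathcal B=\{|u|_I|\le\varepsilon\}$. Then $n'\le(C/\varepsilon)^{M+N-|I|}$. The claim on $\mathcal G$ follows by a union bound over all sets of rows or columns.

For (b), take the pairs whose restriction to $F_0$ lies in $B$ and for which $|u'|,|v'|\ge c_0$. Then $n'\le n_\varepsilon(C/\varepsilon)^{M+N-d}$. $\square$

#### A.2 Proof of Lemma 2

By symmetry, assume $|S'\setminus S|\ge\delta N$. The vector $\tilde u_i^F$ vanishes on $S'\setminus S$. The bound for left vectors is therefore Lemma 1(a) applied to $X_{F'}$.

For right vectors, fix $i$ and condition on the rows in $S$. If $|\tilde v_i^F|_{T'}|<1/2$, the two vectors are at distance more than $1/2$. Otherwise let $y$ be this restriction, normalised. If $|\tilde v_i^F-\tilde v_i^{F'}|\le\varepsilon$, then $|y-\tilde v_i^{F'}|\le2\varepsilon$. When $\|X\|\le C_0$, this implies
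$$\big|(1-yy^T)X_{F'}^TX_{F'}\,y\big|\le C\varepsilon.\tag{A.2}$$
Let $X_1$ be the block $(S'\setminus S)\times T'$. Up to a known shift, the vector in (A.2) is $(1-yy^T)X_1^T(X_1y)$.

The probability that $|X_1y|\le\sqrt\varepsilon$ is at most $C^N\varepsilon^{\delta N/2}$. The matrix $X_1(1-yy^T)$ is independent of $X_1y$. Given $X_1y$ with $|X_1y|>\sqrt\varepsilon$, the vector in (A.2) is thus Gaussian on $y^\perp$ with covariance at least $\varepsilon/N$. So (A.2) has conditional probability at most $C^N\varepsilon^{(n-1)/2}$. We conclude by summing over $i$. $\square$

### B The Conditional Resolvent

#### B.1 Deriving the Equation

Let $Y$ be $X$ or one of its submatrices, and set
$$H=H(Y):=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad\Omega:=\begin{pmatrix}\omega_1&0\\0&\omega_2\end{pmatrix},\qquad G:=(H-\Omega)^{-1}.$$
Here $\omega_1,\omega_2$ are scalars with imaginary parts at least a fixed $\eta>0$, so $\|G\|\le1/\eta$. Let $\mathbb E_F$ be the expectation given the entries in a window $F$ of any size. Define a diagonal matrix $\hat D$, for rows $a$ and columns $b$ of $Y$, by
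$$\hat D_{aa}=\frac1N\sum_{b:\,(a,b)\notin F}G_{bb},\qquad\hat D_{bb}=\frac1N\sum_{a:\,(a,b)\notin F}G_{aa},$$
and put $D:=\mathbb E_F\hat D$.

The diagonal of $\hat D$ takes at most four values. By the resolvent identity, these values are $C$-Lipschitz in $Y$ for the Frobenius norm, and so is $x^TGy$ for unit vectors $x,y$. They therefore have variance $O(1/N)$, and any fixed deviation from the mean has probability at most $e^{-cN}$. This holds both unconditionally and given $X_F$.

Let $\Xi=H-\mathbb E_FH$, and let $\chi$ be the $0/1$ matrix marking its random entries. Gaussian integration by parts gives
$$\mathbb E_F[\Xi_{xw}G_{wy}]=-\frac{\chi_{xw}}N\,\mathbb E_F[G_{ww}G_{xy}+G_{wx}G_{wy}].$$
Thus $\mathbb E_F[\Xi G]=-\mathbb E_F[\hat DG]-N^{-1}\mathbb E_F[(\chi\circ G)G]$. The entrywise product $\chi\circ G$ consists of at most six blocks of $G$, so it has bounded norm.

Inserting this into $(H-\Omega)G=1$, we get $(\mathbb E_FH-\Omega-D)\,\mathbb E_FG=1+O(N^{-1/2})$ in operator norm. Since $\operatorname{Im}D\ge0$,
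$$\big\|\mathbb E_FG-(\mathbb E_FH-\Omega-D)^{-1}\big\|\le CN^{-1/2}.\tag{B.1}$$

#### B.2 Proof of Lemma 3

Condition on the independent randomness. Take $Y=X$, and let $F$ consist of all rows outside $I$ and all columns. Set $\omega_1=\omega_2=E+\mathrm i\eta$, where $E$ runs over a grid of mesh $\eta$ in $[0,C_0]$. All column entries of $D$ equal $D_*:=N^{-1}\sum_{a\in I}\mathbb E_FG_{aa}$.

Put $\hat y=(0,y)$ and $x=(x_1,x_2):=(\mathbb E_FH-\Omega-D)^{-1}\hat y$. Taking the imaginary part of $x^*\hat y$,
$$\operatorname{Im}D_*\,|x_2|^2\le x^*\operatorname{Im}(\Omega+D)\,x\le|x^*\hat y|\le|x_2| .$$
Hence $|\hat y^Tx|\le1/\operatorname{Im}D_*$.

Let $j$ be regular and choose $E$ with $|E-\sigma_j|\le\eta$. The eigenvectors of $H$ include the vectors $(u_k,v_k)/\sqrt2$, and at least $\rho_0\eta N$ of these have eigenvalue within $2\eta$ of $E$. On $\mathcal G$ this gives
$$\frac1N\sum_{a\in I}\operatorname{Im}G_{aa}\ge\frac{\rho_0c_0^2}{10}.$$
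By concentration and (B.1), it is exponentially likely that at every such grid point $\operatorname{Im}D_*\ge\rho_0c_0^2/20$ and
$$\frac{\langle y,v_j\rangle^2}{4\eta}\le\operatorname{Im}\hat y^TG\hat y\le\frac{20}{\rho_0c_0^2}+1.\qquad\square$$

### C The Matrix $K$

#### C.1 Inversion

As in [1], let $\bar\lambda=\lambda-1-1/q$ and $\bar\mu=\mu-\alpha-\beta/q$. Define
$$w=\frac{\bar\lambda}2-\mathrm i\sqrt{\frac1q-\frac{\bar\lambda^2}4},\qquad g=-\frac{1+w}\sigma,\qquad h=-\frac{1/q+w}\sigma .$$
Then $\gamma:=\operatorname{Im}g=\operatorname{Im}h\ge c$ for $\sigma\in J$. From $w^2-\bar\lambda w+1/q=0$ we get $gh=w$, $|g|^2=1$, $|h|^2=1/q$ and
$$g(\sigma+h)=-1,\qquad qh(\sigma+g)=-1.\tag{C.1}$$
Take $\omega_1=\sigma+(1-\alpha)g$ and $\omega_2=\sigma+(1-\beta)h$. Expanding,
$$\frac{|\omega_1|^2}{1-\alpha}=\frac{\alpha\lambda}{1-\alpha}+\frac1q-\alpha,\qquad\frac{|\omega_2|^2}{1-\beta}=\frac{\beta\lambda}{1-\beta}+1-\frac\beta q,$$
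$$\frac{\operatorname{Re}\omega_1}{1-\alpha}+\frac{\operatorname{Re}\omega_2}{1-\beta}=\frac{(1-\alpha\beta)\,\sigma}{(1-\alpha)(1-\beta)}.$$
Comparing with (2.1), we find
$$K=\gamma\big[(H-\operatorname{Re}\Omega)(\operatorname{Im}\Omega)^{-1}(H-\operatorname{Re}\Omega)+\operatorname{Im}\Omega\big]=\gamma\,(H-\Omega^*)(\operatorname{Im}\Omega)^{-1}(H-\Omega).$$
In particular $K\ge c$, and
$$K^{-1}=\gamma^{-1}\operatorname{Im}(H-\Omega)^{-1}.\tag{C.2}$$
By (C.1), $\omega_1\omega_2=\alpha+\beta/q+w^*+\alpha\beta w$. The determinant of the $2\times2$ block is therefore
$$\frac{|\mu-\omega_1\omega_2|^2}{(1-\alpha)(1-\beta)}=\frac{\mathcal D}{q(1-\alpha)(1-\beta)},\qquad\mathcal D:=(1-\alpha\beta)^2+q(\bar\lambda-\bar\mu)(\alpha\beta\bar\lambda-\bar\mu).$$
Cramer's rule gives the entries of its inverse:
$$\bar U=\frac q{\mathcal D}\Big[(1-\beta)\bar\mu+\beta(1-\alpha)\bar\lambda+(1-\alpha\beta)\big(1+\tfrac\beta q\big)\Big],$$
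$$\bar V=\frac q{\mathcal D}\Big[(1-\alpha)\bar\mu+\alpha(1-\beta)\bar\lambda+(1-\alpha\beta)\big(\alpha+\tfrac1q\big)\Big],\qquad\bar W=\frac q{\mathcal D}(1-\alpha\beta)\sqrt{\lambda\mu}.$$
These are the formulas of [1] at $t=1$, which proves (2.2).

#### C.2 Proof of Lemma 6

By (C.2), the matrices in the statement are Lipschitz in $\sigma$, so it suffices to treat one $\sigma$. Primes denote the parameters of $F_0$, and $G=(H(Y)-\Omega')^{-1}$. Since $|S_0|\ge|T_0|$, we have $\beta'/q\ge\alpha'$.

By orthogonal invariance, $\mathbb EG$ is diagonal, with a value $y$ on rows and a value $x$ on columns. Both are bounded and have non-negative imaginary parts. Equation (B.1) with the empty window reads
$$y(\omega_1'+\alpha'x)=-1+o(1),\qquad x(\omega_2'+\beta'y/q)=-1+o(1).$$
By (C.1), the exact system has the solution $(x,y)=(g,qh)$. Eliminating $y$ gives
$$\alpha'\omega_2'x^2+(\omega_1'\omega_2'+\alpha'-\beta'/q)\,x+\omega_1'=0 .$$
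The sum of the two roots has negative imaginary part, so $g$ is the only root in the closed upper half-plane. By compactness, $x=g+o(1)$ and $y=qh+o(1)$.

Now apply (B.1) with the window $F$. By concentration, it is exponentially likely that $D$ is within any fixed distance of $(\alpha'-\alpha)g$ on $S$ and of $(\beta'-\beta)h$ on $T$. The matrix $\mathbb E_FH-\Omega'-D$ preserves the coordinates in $S\cup T$, and on them it is then close to $H(X_F)-\Omega$.

The matrix $O_i^F$ is determined by $X_F$, so $(O_i^F)^TG\,O_i^F$ concentrates around its conditional mean. Taking imaginary parts, using (C.2) for both windows and a union bound over $i$ proves the lemma. $\square$

### D Planting a Singular Triple

We prove Lemma 4. Let $\mathsf w(\sigma)=\sigma^{M-N}e^{-N\sigma^2/2}$. The unordered singular values of an $(M-N+k)\times k$ matrix with independent $\mathcal N(0,1/N)$ entries have density $\mathcal Z_k^{-1}\prod_l\mathsf w(s_l)\prod_{l<l'}|s_l^2-s_{l'}^2|$. The Laguerre form of Selberg's integral [16] gives
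$$\mathcal Z_k=2^{-k}\Big(\frac2N\Big)^{k(M-N+k)/2}\prod_{l=1}^k\frac{\Gamma(1+l/2)\,\Gamma((M-N+l)/2)}{\Gamma(3/2)} .$$
Choose $j$ uniformly at random. By orthogonal invariance, the law of $(X,\sigma_j,u_j,v_j)$ is $f(\sigma)\,d\sigma\,d\mathbb Q_\sigma$, where
$$f(\sigma)=\frac{\mathcal Z_{N-1}}{\mathcal Z_N}\,\mathsf w(\sigma)\prod_{l=1}^{N-1}|\sigma^2-s_l^2| .$$
Here the $s_l$ are the non-zero singular values of $(1-uu^T)Z(1-vv^T)$, whose law under $\mathbb Q_\sigma$ does not depend on $\sigma$. Averaging over them,
$$\mathbb E\iint_{(0,\infty)^2}f(\sigma)f(\sigma')\,|\sigma^2-\sigma'^2|=\frac{\mathcal Z_{N+1}\mathcal Z_{N-1}}{\mathcal Z_N^2}=\frac2N\,\frac{\Gamma(\frac{N+3}2)\,\Gamma(\frac{M+1}2)}{\Gamma(\frac{N+2}2)\,\Gamma(\frac M2)}\le C.\tag{D.1}$$

We have $f=|\varphi|$, where $\varphi$ is a polynomial of degree at most $M+N$ times $e^{-N\sigma^2/2}$, and $|\varphi|$ is even. Expanding in Hermite functions gives $\|\varphi'\|_2\le CN\|\varphi\|_2$ on $\mathbb R$. Hence
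$$\|\varphi\|_\infty^2\le2\|\varphi\|_2\|\varphi'\|_2\le CN\|\varphi\|_\infty\|\varphi\|_1 .$$
With $\mathcal I=\int_0^\infty f$, this says that $\sup f\le CN\mathcal I$. The probability density $f/\mathcal I$ therefore has variance at least $c/N^2$.

Since $|\sigma^2-\sigma'^2|\ge(\sigma-\sigma')^2$, (D.1) yields $\mathbb E\,\mathcal I^2\le CN^2$, and so $\mathbb E\sup f^2\le CN^4$. The probability in Lemma 4 is at most $N\int_J\mathbb E_{\mathbb Q_\sigma}[f(\sigma)\mathbf 1_{\mathcal A}]\,d\sigma$, and the Cauchy-Schwarz inequality concludes. $\square$

### E The Planted Model

#### E.1 The Exact Conditional Density

Here $m,n,\alpha,\beta$ refer to the revealed window. Write $\zeta=(a,b)$ and introduce five quadratic forms,
$$\Theta(\zeta)=(\theta,\phi,\tau,p_1,p_2):=\big(|a|^2,\ |b|^2,\ a^TYb,\ |Y^Ta|^2,\ |Yb|^2\big).$$
Under $\mathbb Q_\sigma$, the vectors $a$ and $b$ have densities proportional to $(1-\theta)^{(M-m-2)/2}$ and $(1-\phi)^{(N-n-2)/2}$ on their unit balls. Given them, $Y$ is Gaussian with mean $\sigma ab^T$ and covariance $(1-aa^T)\otimes(1-bb^T)/N$.

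With $Y_0=Y-\sigma ab^T$, its density is proportional to
$$(1-\theta)^{-n/2}(1-\phi)^{-m/2}\exp\Big(-\frac N2\operatorname{Tr}\Big[\Big(1+\frac{aa^T}{1-\theta}\Big)Y_0\Big(1+\frac{bb^T}{1-\phi}\Big)Y_0^T\Big]\Big).$$
We expand the trace and drop the term $\operatorname{Tr}YY^T$. The law $\pi_Y$ of $\zeta$ given $Y$ then has density proportional to
$$\frac{e^{-N\Phi(\Theta(\zeta))/2}}{(1-\theta)(1-\phi)},\tag{E.1}$$
where
$$\Phi=\frac{p_1}{1-\theta}+\frac{p_2}{1-\phi}+\frac{\tau^2-2\sigma\tau+\lambda\theta\phi}{(1-\theta)(1-\phi)}-\Big(\frac{1-\beta}q-\alpha\Big)\log(1-\theta)-\Big(1-\alpha-\frac\beta q\Big)\log(1-\phi).$$

The variables $\theta$ and $\phi$ concentrate at $\beta$ and $\alpha$. Given $(a,b)$, the vector $Yb$ is Gaussian with mean $\sigma\phi a$ and covariance $\phi(1-\phi)(1-aa^T)/N$, and symmetrically for $Y^Ta$. Put
$$\Theta_*:=\Big(\beta,\ \alpha,\ \sigma\alpha\beta,\ \lambda\alpha\beta^2+\alpha\beta(1-\beta),\ \lambda\alpha^2\beta+\tfrac\beta q\alpha(1-\alpha)\Big),\qquad\Delta:=\Theta(\zeta)-\Theta_* .$$
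Spherical and Gaussian concentration give
$$\mathbb Q_\sigma(|\Delta|\ge x)\le Ce^{-cNx^2},\qquad0\le x\le1.\tag{E.2}$$
The gradient of $\Phi$ at $\Theta_*$ is
$$\Big(\frac{\alpha\lambda}{1-\alpha}+\frac1q-\alpha,\ \ \frac{\beta\lambda}{1-\beta}+1-\frac\beta q,\ \ -\frac{2\sigma(1-\alpha\beta)}{(1-\alpha)(1-\beta)},\ \ \frac1{1-\beta},\ \ \frac1{1-\alpha}\Big).$$
Comparing with (2.1),
$$\nabla\Phi(\Theta_*)\cdot\Theta(\zeta)=\zeta^TK\zeta.\tag{E.3}$$
Below we assume $\|Y\|\le C$, which is exponentially likely under $\mathbb Q_\sigma$. Then $c\le K\le C$.

#### E.2 Proof of Lemma 5(a)

We may assume that $\ell$ is large. By (E.1), (E.3) and Taylor's formula, there are a constant $c_1>0$ and a factor $\mathsf c(Y,\sigma)$ such that
$$\frac{d\pi_Y}{d\mathbb G_{Y,\sigma}}=\mathsf c(Y,\sigma)\,e^{O(1+N|\Delta|^2)}\quad\text{on }\{|\Delta|\le c_1\}.\tag{E.4}$$
Let $R=c_2\sqrt\ell$ with $c_2$ small. Let $B_1=B\cap\{|\Delta|\le R/\sqrt N\}$, and let $B_2$ be its $R$-neighbourhood for the norm $(N\zeta^TK\zeta)^{1/2}$. Since $\Theta$ is Lipschitz on bounded sets, $|\Delta|\le CR/\sqrt N\le c_1$ on $B_2$.

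We may assume that $B_1$ has positive measure. Write $\mathbb G_{Y,\sigma}(B_1)=\Psi(s)$, where $\Psi$ is the standard Gaussian tail, so that $s\ge\sqrt\ell$. The isoperimetric inequality gives
$$\mathbb G_{Y,\sigma}(B_2)\ge\Psi(s-R)\ge e^{R(s-R)}\Psi(s).$$
The unknown factor in (E.4) cancels in the following ratio:
$$\pi_Y(B_1)\le\frac{\pi_Y(B_1)}{\pi_Y(B_2)}\le Ce^{CR^2-R\sqrt\ell}\le Ce^{-c\ell}.$$
Adding (E.2) with $x=R/\sqrt N$ proves the claim. $\square$

#### E.3 Proof of Lemma 5(b)

Take $Y=X_F$, $z=z_i^F$ and $K_i=\Sigma(\mu_i^F,\sigma^2)^{-1}$. Decompose $\zeta=\zeta^0+\zeta^1$ with $\zeta^0=(z_1\tilde u_i^F,z_2\tilde v_i^F)$. The five forms are block diagonal in the singular bases, so
$$\Theta(\zeta)=\Theta(\zeta^0)+\Theta(\zeta^1),\qquad|\Theta(\zeta^0)|\le C|z|^2 .$$
Fix a small $\varepsilon_1>0$. By (E.2) and part (a), it is exponentially likely that $|\Delta|\le\varepsilon_1$ and $|z|^2\le\varepsilon_1$. In that case $|\Theta(\zeta^1)-\Theta_*|\le C\varepsilon_1$.

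Condition on $Y$ and on any $\zeta^1$ satisfying this last bound. On the disc $|z|^2\le\varepsilon_1$, (E.3) gives
$$\Phi(\Theta(\zeta))-\Phi(\Theta(\zeta^1))=(1+O(\varepsilon_1))\,z^TK_iz ,$$
and the denominator in (E.1) is bounded above and below. The conditional probability that $|z|^2\le\varepsilon_1$ and $Nz^TK_iz\ge x$ is therefore at most
$$C\,\frac{\int_{Nz^TK_iz\ge x}e^{-(1-C\varepsilon_1)Nz^TK_iz/2}\,dz}{\int_{|z|^2\le\varepsilon_1}e^{-Nz^TK_iz}\,dz}\le Ce^{-(1-C\varepsilon_1)x/2}.$$
Choosing $C\varepsilon_1\le\varepsilon$ completes the proof. $\square$

## References

[1] E. Attal, R. Allez. Eigenvector overlaps of random covariance matrices and their submatrices. arXiv:2501.08768, 2025.

[2] E. Attal, R. Allez. Interlacing eigenvectors of large Gaussian matrices. arXiv:2409.17086, 2024.

[3] J. Bun, J.-P. Bouchaud, M. Potters. On the overlaps between eigenvectors of correlated random matrices. arXiv:1603.04364, 2016.

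[4] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549, 2025.

[5] A. Barbe, B. De Bruyne, R. Allez. The eigenvector bead process. arXiv:2511.12623, 2025.

[6] T. T. Cai, T. Jiang, X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31, 2021.

[7] Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249, 2026.

[8] S. Wen, C. E. Häggblom, X. Yang. Universality of smallest singular values of random row submatrices and phase retrieval problems. arXiv:2611.06736, 2026.

[9] M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* 26, 2016.

[10] R. Latała, K. Oleszkiewicz. Small ball probability estimates in terms of width. *Studia Math.* 169, 2005. arXiv:math/0501268.

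[11] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.

[12] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. FOCS*, 2008.

[13] L. Pastur, M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[16] P. J. Forrester. *Log-Gases and Random Matrices*. Princeton University Press, 2010.
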